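# Marchenko–Pastur Pole Clusters and the Price of Controller Order in Linear Quadro-Quartic Gaussian Control with a Small Variance Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear quadro-quartic Gaussian control problem weighs the variance of the output energy of a system against its mean, with a weight $\theta$. It was posed for controllers of the same order $n$ as the plant. We determine what a bound on the order costs when $\theta$ is small. The controllers are linear, time invariant and strictly proper. The plant satisfies the standard LQG assumptions and a nondegeneracy condition, which is generic when there are more controlled outputs than controls and more disturbances than measurements. The best cost with $N\ge n$ controller states then exceeds the infimum over all orders by an amount between $(\theta/C)^{4k}$ and $(C\theta)^{4k}$, where $k=\lfloor (N+n)/(2n)\rfloor$ and $C$ depends only on the plant. For $N=n,3n,5n,\dots$ we also find the exact leading coefficient and the closed-loop poles to first order. These results follow from a normal form in which every LQG pole spreads into a cluster governed by the Marchenko–Pastur equation.

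## I. Introduction

We study linear multivariable plants of order $n$, driven by a standard Wiener process and controlled by output feedback. The mean and the variance of the output energy of the closed-loop system $F$ grow at the rates $\|F\|_2^2$ and $2\|F\|_4^4$, where $\|\cdot\|_4$ is a Hardy–Schatten norm. Vladimirov and Petersen [1] combined them into the functional $\mathbf Q_\theta(F)=\|F\|_2^2+\theta\|F\|_4^4/2$ and called its minimization the linear quadro-quartic Gaussian (LQQG) problem. They derived optimality equations and outlined a homotopy in $\theta$ that starts at the LQG controller. The evaluation of more general costs of this kind is treated in [2].

The controller in [1] has $n$ states. This is no restriction for the LQG and risk-sensitive criteria [3], [4], between which $\mathbf Q_\theta$ lies. We ask how much it costs along the homotopy, and how many more states are needed to reduce the loss by a power of $\theta$.

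Optimal controllers of infinite order are known for neighbouring criteria. Megretski [5] found them in mixed $\mathcal H_2/\mathcal H_\infty$ control. The papers [6], [7] characterize nonrational solutions of full-information mixed and distributionally robust problems and compute rational approximations. Upper bounds on the loss from prescribing the closed-loop poles are given in [8]. For a fixed scalar function with branch points, the poles and errors of best $\mathcal H_2$ rational approximants of growing degree are described in [9]. Our function is matrix valued, is defined implicitly and varies with $\theta$, and the constraint is on the degree of the controller. We know of no earlier matching upper and lower bounds for this problem.

Let $J_N(\theta)$ be the infimum of the cost over strictly proper linear time invariant stabilizing controllers with at most $N$ states, and let $J_\infty=\inf_N J_N$. For plants that are regular and nondegenerate (Sections II and III), Theorem 2 states that

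$$
(\theta/C)^{4k}\le J_N(\theta)-J_\infty(\theta)\le (C\theta)^{4k},\qquad k=\Big\lfloor \frac{N+n}{2n}\Big\rfloor ,
$$

for all $N\ge n$ and $0<\theta\le\theta_0$, with $C$ and $\theta_0$ independent of $N$. Thus the restriction in [1] costs $\theta^4$. The exponent stays at 4 up to order $3n-1$, becomes 8 at order $3n$, becomes 12 at order $5n$, and so on. Theorem 3 gives the leading coefficient and the closed-loop poles at the orders $(2k-1)n$.

The mechanism is local. Near each of the $2n$ LQG poles, the optimality equation reduces exactly to one scalar quadratic equation. After rescaling, it tends to the equation for the Stieltjes transform of the Marchenko–Pastur law [10] (Theorem 1). Each level of the associated continued fraction uses one state per pole and gains a factor $\theta^4$. The results do not cover large $\theta$, degenerate plants or nonlinear controllers.

## II. LQQG problem with controllers of arbitrary order

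Consider the plant

$$
\mathrm dx=(Ax+B_2u)\,\mathrm dt+B_1\mathrm dw,\qquad z=C_1x+D_{12}u,\qquad \mathrm dy=C_2x\,\mathrm dt+D_{21}\mathrm dw,
$$

where $x,w,u,z,y$ have dimensions $n,m_1,m_2,p_1,p_2$. We call it *regular* if the standard LQG assumptions hold:

- $(A,B_2)$ is stabilizable and $(A,C_2)$ is detectable;
- $(A,B_2,C_1,D_{12})$ and $(A,B_1,C_2,D_{21})$ have no invariant zeros on the imaginary axis;
- after scaling $u$ and $y$, we have $D_{12}^{\rm T}D_{12}=I$ and $D_{21}D_{21}^{\rm T}=I$.

A real controller $c(sI-a)^{-1}b$, with $a$ of order $N$, is stabilizing if

$$
\mathcal A=\begin{bmatrix}a&bC_2\\ B_2c&A\end{bmatrix}
$$

is Hurwitz. Its cost is expressed through the transfer function $F$ from $w$ to $z$ as

$$
\mathbf Q_\theta(F)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Tr}\Big(FF^*+\frac\theta2(FF^*)^2\Big)(i\omega)\,\mathrm d\omega .
$$

We recall the Youla parameterization around the LQG controller [3]. Let $X,Y$ be the stabilizing solutions of the two LQG Riccati equations, and put

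$$
\begin{aligned}
c_0&=-B_2^{\rm T}X-D_{12}^{\rm T}C_1,& A_c&=A+B_2c_0,& C_c&=C_1+D_{12}c_0,&\Phi_c&=(sI-A_c)^{-1},\\
b_0&=YC_2^{\rm T}+B_1D_{21}^{\rm T},& A_f&=A-b_0C_2,& B_f&=B_1-b_0D_{21},&\Phi_f&=(sI-A_f)^{-1}.
\end{aligned}
$$

The Riccati equations read $A_c^{\rm T}X+XA_c+C_c^{\rm T}C_c=0$ and $A_fY+YA_f^{\rm T}+B_fB_f^{\rm T}=0$. Define

$$
U=C_c\Phi_cB_2+D_{12},\qquad V=C_2\Phi_fB_f+D_{21},
$$

$$
F_0=C_c\Phi_cb_0V+C_1\Phi_fB_f=C_c\Phi_cB_1-Uc_0\Phi_fB_f .
$$

The closed-loop systems of stabilizing controllers are exactly

$$
F=F_0+UGV, \tag{1}
$$

with $G$ real rational, stable and strictly proper. Here $G$ is the transfer function from the innovation of the Kalman filter to $u-c_0\hat x$, where $\hat x$ is the filter state. The joint dynamics of the controller and the filter give

$$
G=\begin{bmatrix}c&-c_0\end{bmatrix}(sI-\mathcal A)^{-1}\begin{bmatrix}b\\ b_0\end{bmatrix}. \tag{2}
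$$

Write $F^\sim(s)=F(-s)^{\rm T}$. The Riccati equations imply

$$
U^\sim U=I,\quad VV^\sim=I,\quad U^\sim C_c\Phi_c=B_2^{\rm T}\Phi_c^\sim X,\quad \Phi_fB_fV^\sim=Y\Phi_f^\sim C_2^{\rm T}.
$$

Hence

$$
L:=U^\sim F_0=B_2^{\rm T}\Phi_c^\sim XB_1-c_0\Phi_fB_f,\qquad
M:=F_0V^\sim=C_c\Phi_cb_0+C_1Y\Phi_f^\sim C_2^{\rm T}, \tag{3}
$$

and $LV^\sim$ is orthogonal to $\mathcal H_2$.

## III. Residues at the LQG poles

Let $\Lambda_c,\Lambda_f$ be the spectra of $A_c,A_f$, and let $\Lambda=\Lambda_c\cup\Lambda_f$. We call a regular plant *nondegenerate* if $\Lambda$ consists of $2n$ distinct points, each of which is a pole of both $\operatorname{Tr}(LL^\sim)$ and $\operatorname{Tr}(M^\sim M)$. The Appendix shows that this is generic when $p_1>m_2$ and $m_1>p_2$. **In Sections III–IX the plant is regular and nondegenerate.**

The dual plant has $(A^{\rm T},C_1^{\rm T},C_2^{\rm T},B_1^{\rm T},B_2^{\rm T},D_{21}^{\rm T},D_{12}^{\rm T})$ in place of $(A,B_1,B_2,C_1,C_2,D_{12},D_{21})$. Duality preserves the cost, transposes $F$ and $G$, and exchanges $\Lambda_c$ with $\Lambda_f$. It replaces $(b_0,c_0,L,M)$ by $(-c_0^{\rm T},-b_0^{\rm T},M^{\rm T},L^{\rm T})$.

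We therefore write local formulas only for $\lambda\in\Lambda_c$. For $\lambda\in\Lambda_f$, including in sums over $\Lambda$, they stand for the transposed formulas of the dual plant. Data at conjugate points are chosen conjugate. We put $\zeta=s-\lambda$, usually omit the index $\lambda$, and reuse the letters that denoted signals.

Let $\xi^{\rm T},\eta$ be left and right eigenvectors of $A_c$ at $\lambda$, with $\xi^{\rm T}\eta=1$. Put

$$
u=C_c\eta,\quad v=b_0^{\rm T}\xi,\quad w=B_2^{\rm T}\xi,\quad g_0=(VF_0^\sim)(\lambda)u,\quad h_0=(LF_0^\sim)(\lambda)u .
$$

The functions $L,V,F_0^\sim$ are analytic at $\lambda$, whereas

$$
\operatorname{Res}_\lambda\begin{bmatrix}M&U\end{bmatrix}=u\begin{bmatrix}v^{\rm T}&w^{\rm T}\end{bmatrix},\qquad \operatorname{Res}_\lambda F_0=uv^{\rm T}V(\lambda). \tag{4}
$$

Thus $M^\sim M$ and $LL^\sim$ have the residues $g_0v^{\rm T}$ and $h_0w^{\rm T}$, and nondegeneracy says that

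$$
\kappa:=\operatorname{Res}_\lambda\operatorname{Tr}(M^\sim M)=v^{\rm T}g_0\ne0,\qquad
\nu:=\operatorname{Res}_\lambda\operatorname{Tr}(LL^\sim)=w^{\rm T}h_0\neq0 .
$$

Near $\lambda$, the matrix $\zeta LL^\sim$ has a simple eigenvalue close to $\nu$. Let $\ell_0(s)$ be its right eigenvector with $w^{\rm T}\ell_0=1$. Similarly, let $r_0(s)^{\rm T}$ be the left eigenvector of $\zeta M^\sim M$ for the eigenvalue close to $\kappa$, with $r_0^{\rm T}g_0=\kappa$. Both are analytic, and $\ell_0(\lambda)=h_0/\nu$, $r_0(\lambda)=v$.

A parameter $G$ of degree $d$ generally needs a controller of order $d+n$. The next lemma saves $2n$ states. Cancellations of this type are familiar from $\mathcal H_\infty$ theory [11].

**Lemma 1.** *Let $G$ be real rational, stable and strictly proper, with McMillan degree at most $d$ and no poles in $\Lambda$. Suppose that*

$$
v^{\rm T}+w^{\rm T}G(\lambda)=0 \tag{5}
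$$

*at every $\lambda\in\Lambda$. Then $G$ is the parameter of a stabilizing controller of order at most $d-n$. Conversely, the parameter of any stabilizing controller satisfies (5) at every $\lambda\in\Lambda$ that is not an eigenvalue of $\mathcal A$.*

*Proof.* Take a minimal realization $(A_G,B_G,C_G)$ of $G$. The corresponding observer-based controller is stabilizing and has the matrices

$$
a=\begin{bmatrix}A_c-b_0C_2&B_2C_G\\-B_GC_2&A_G\end{bmatrix},\qquad b=\begin{bmatrix}b_0\\B_G\end{bmatrix},\qquad c=\begin{bmatrix}c_0&C_G\end{bmatrix}.
$$

For $\lambda\in\Lambda_c$, condition (5) says that the row $[\,\xi^{\rm T},\ \xi^{\rm T}B_2C_G(\lambda I-A_G)^{-1}]$ annihilates $b$. This row is a left eigenvector of the block triangular matrix $a+b[\,C_2,\ 0\,]$, and hence of $a$.

For $\lambda\in\Lambda_f$ and $A_f\eta=\lambda\eta$, condition (5) reads $(G(\lambda)C_2-c_0)\eta=0$. In the same way, the column with blocks $\eta$ and $-(\lambda I-A_G)^{-1}B_GC_2\eta$ is an eigenvector of $a$ in $\ker c$.

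So $2n$ distinct eigenvalues of $a$ are uncontrollable or unobservable, and the minimal part of the controller has order at most $n+d-2n$. Passing to it leaves $F$ unchanged and only removes eigenvalues of $\mathcal A$.

For the converse, $F$ and $G$ are analytic at $\lambda$ by (2). Then (1) and (4) give $u(v^{\rm T}+w^{\rm T}G(\lambda))V(\lambda)=0$. Here $u\neq0$ because $\kappa\ne0$, and $V(\lambda)$ has the right inverse $V^\sim(\lambda)$. ∎

## IV. Equation for the unrestricted optimum

For a function $h$ on a circle about $\lambda$, let $[h]_\lambda$ be the part of its Laurent series with negative powers of $\zeta$. The letter $C$ denotes constants that may change from line to line. They do not depend on $\theta$, and they do not depend on $k$ unless $k$ is said to be fixed. The same convention applies to the meaning of "small $\theta$".

**Lemma 2.** *Let the closed discs of radius $\rho$ about the points of $\Lambda$ be disjoint and lie in the open left half-plane. For small $\theta$ there is a real function $G_\theta$, analytic outside these discs, vanishing at infinity and of size $O(\theta)$ up to their boundaries, with the following properties. With $F_\theta=F_0+UG_\theta V$, the function*

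$$
Z:=G_\theta+\theta(L+G_\theta V)F_\theta^\sim(M+UG_\theta) \tag{6}
$$

*extends analytically to the left half-plane. Moreover, $J_\infty(\theta)=\mathbf Q_\theta(F_\theta)$, and for every real $G\in\mathcal H_2\cap\mathcal H_\infty$ in (1),*

$$
\|G-G_\theta\|_2^2\le \mathbf Q_\theta(F)-J_\infty(\theta)\le(1+C\theta)\|G-G_\theta\|_2^2, \tag{7}
$$

*where the upper bound assumes $\|G\|_\infty\le1$. In particular, $G_\theta$ does not depend on $\rho$.*

*Proof.* Put $W(G)=(L+GV)F^\sim(M+UG)=U^\sim FF^\sim FV^\sim$. Consider the Banach space of real functions $G=\sum_{\lambda}\sum_{j\ge1}G_{\lambda j}(s-\lambda)^{-j}$ with the norm $\sum\|G_{\lambda j}\|\rho^{-j}$.

Restriction of $G$ or $G^\sim$ to a circle $|\zeta|=\rho$ is a bounded map into the algebra of absolutely convergent Fourier series. So $G\mapsto-\theta\sum_\lambda[W(G)]_\lambda$ is a contraction of the unit ball for small $\theta$. Its fixed point $G_\theta$ has norm $O(\theta)$, and $[Z]_\lambda=0$ for all $\lambda$. Hence $Z$ is analytic in the closed left half-plane and is $O(1/s)$ at infinity.

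The gradient of the cost at $G_\theta$ is $2(LV^\sim+Z)$, which is orthogonal to $\mathcal H_2$. Therefore $\mathbf Q_\theta(F)-\mathbf Q_\theta(F_\theta)$ equals $\|G-G_\theta\|_2^2$ plus $\theta/2$ times the remainder in the linear Taylor approximation of $\|\cdot\|_4^4$. This remainder is nonnegative by convexity, and it is at most $C\|G-G_\theta\|_2^2$ when $\|G\|_\infty\le1$. Finally, truncations of the series for $G_\theta$ are rational and converge in $\mathcal H_2\cap\mathcal H_\infty$, so $\mathbf Q_\theta(F_\theta)=J_\infty(\theta)$. ∎

## V. Reduction to a scalar quadratic equation

For $\delta>0$, let $\mathbb D_\lambda=\{|\zeta|\le2\delta\}$ and $\mathbb A_\lambda=\{\delta/2\le|\zeta|\le2\delta\}$. We call a function depending on $\theta$ *tame* if it is analytic on $\mathbb D_\lambda$ and bounded there uniformly in small $\theta$.

**Lemma 3.** *There is $\delta>0$ such that the discs $\mathbb D_\lambda$ are disjoint, lie in the open left half-plane, and the following holds on $\mathbb A_\lambda$ for small $\theta>0$:*

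$$
G_\theta=S+\zeta f\,\ell r^{\rm T},\qquad \theta\tilde\kappa\zeta f^2+\big(\zeta+\theta(\tilde\nu-\tilde\kappa)\big)f=1,\qquad \zeta f=1+O(\theta). \tag{8}
$$

*Here $f$ is scalar, and the matrix $S$, the vectors $\ell,r$ and the scalars $\tilde\kappa^{\pm1},\tilde\nu^{\pm1}$ are tame. They satisfy*

$$
v^{\rm T}+w^{\rm T}S(\lambda)=0,\quad w^{\rm T}\ell=1,\quad \tilde\kappa(\lambda)=\kappa+O(\theta),\quad\tilde\nu(\lambda)=\nu+O(\theta), \tag{9}
$$

*and $\ell\to\ell_0$, $r\to r_0$ uniformly on $\mathbb D_\lambda$ as $\theta\to0$. Furthermore,*

$$
F_\theta=\text{tame}+f\,\Omega, \tag{10}
$$

*where $\Omega$ is tame, $\Omega(\lambda)\to\operatorname{Res}_\lambda F_0$, and some entry of $\Omega$ has a tame reciprocal.*

*Proof.* We regard (6) as a Riccati equation for $G_\theta(s)$. It says that the graph of $G_\theta(s)$ in $\mathbb C^{p_2}\oplus\mathbb C^{m_2}$ is invariant under

$$
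H=\begin{bmatrix}0&0\\-Z&I\end{bmatrix}+\theta\begin{bmatrix}-V\\L\end{bmatrix}F_\theta^\sim\begin{bmatrix}M&U\end{bmatrix}.
$$

*Step 1: spectral projections.* By Lemma 2 and the maximum principle, $Z$ and $F_\theta^\sim-F_0^\sim$ are $O(\theta)$ in a fixed disc about $\lambda$, chosen before $\delta$. Put $g=(VF_\theta^\sim)(\lambda)u$ and $h=(LF_\theta^\sim)(\lambda)u$. Then $\kappa':=v^{\rm T}g=\kappa+O(\theta)$ and $\nu':=w^{\rm T}h=\nu+O(\theta)$. With $z=\zeta/\theta$, formula (4) gives

$$
H=H_0+\theta H_1,\qquad H_0=\begin{bmatrix}0&0\\0&I\end{bmatrix}+\frac1z\begin{bmatrix}-g\\h\end{bmatrix}\begin{bmatrix}v^{\rm T}&w^{\rm T}\end{bmatrix},
$$

where $H_1$ is analytic and uniformly bounded in the fixed disc.

The matrix $H_0$ vanishes on $\ker v^{\rm T}\oplus0$ and is the identity on $0\oplus\ker w^{\rm T}$. The complementary plane with basis $(g,0),(0,h)$ is also invariant. On it the resolvent $(\tau I-H_0)^{-1}$ has the matrix

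$$
\frac{1}{z\tau(\tau-1)+\kappa'(\tau-1)-\nu'\tau}\begin{bmatrix}z(\tau-1)-\nu'&-\nu'\\ \kappa'&z\tau+\kappa'\end{bmatrix}.
$$

Since $\kappa\nu\neq0$, there is a fixed $\epsilon_0\in(0,1/4)$ for which the denominator is bounded away from zero in the two discs $|\tau-j|\le\epsilon_0/(1+|z|)$, $j=0,1$. On their boundary circles, the full resolvent of $H_0$ is $O(1+|z|)$ and is analytic in $s$, also at $s=\lambda$.

Now $\theta(1+|z|)=\theta+|\zeta|$, so the Neumann series for $(\tau I-H)^{-1}$ converges on these circles when $\theta$ and $\delta$ are small. The Riesz projections $\Pi_0,\Pi_1$ of $H$ for the two circles are therefore analytic on $\mathbb D_\lambda$. They differ by $O(\theta+|\zeta|)$ from those of $H_0$, which project onto $\ker v^{\rm T}\oplus0$ and $0\oplus\ker w^{\rm T}$. Also, $H\Pi_0=\frac1{2\pi i}\oint\tau(\tau I-H)^{-1}\mathrm d\tau$ has no pole at $\lambda$. Hence

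$$
\begin{bmatrix}v^{\rm T}&w^{\rm T}\end{bmatrix}\Pi_0(\lambda)=0. \tag{11}
$$

*Step 2: a line of matrices.* Consider the $H$-invariant subspaces $\mathcal V_-=\operatorname{im}\Pi_0\subset\mathcal V_+=\ker\Pi_1$. They depend analytically on $s$ and are $O(\theta+|\zeta|)$-close to $\ker v^{\rm T}\oplus0$ and $\mathbb C^{p_2}\oplus\mathbb Ch$. Thus $\mathcal V_-$ is a graph over a hyperplane $\ker r^{\rm T}$, and $\mathcal V_+$ projects onto $\mathbb C^{p_2}$ with kernel $0\oplus\mathbb C\ell$. With the normalizations $r^{\rm T}g=\kappa'$ and $w^{\rm T}\ell=1$, the vectors $r,\ell$ are tame.

The matrices whose graphs lie between $\mathcal V_-$ and $\mathcal V_+$ form an affine line with direction $\ell r^{\rm T}$. Let $S$ be the point of this line with $w^{\rm T}Sg=-\kappa'$; it is tame. The row $v^{\rm T}+w^{\rm T}S(\lambda)$ annihilates $g$. By (11) it also annihilates $\ker r(\lambda)^{\rm T}$, so it is zero.

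Apply Lemma 2 with $\rho<\delta/2$. On $\mathbb A_\lambda$, the matrix $H$ acts on the graph of $G_\theta$ and on the quotient by this graph as

$$
-\theta\big(M^\sim M+O(\theta)\big)\qquad\text{and}\qquad I+\theta\big(LL^\sim+O(\theta)\big), \tag{12}
$$

respectively. The graph is therefore the spectral subspace for $|\tau|<1/2$, and it lies between $\mathcal V_-$ and $\mathcal V_+$. This gives $G_\theta=S+\zeta f\ell r^{\rm T}$, with $\kappa'(\zeta f-1)=w^{\rm T}G_\theta g=O(\theta)$.

By the invariance of $\mathcal V_\mp$, the row $r^{\rm T}$ is a left eigenvector of the first matrix in (12), and $\ell$ is a right eigenvector of the second. They are close to $v^{\rm T}$ and $h_0/\nu$, so they correspond to the simple eigenvalues that define $r_0$ and $\ell_0$. Hence they converge to $r_0,\ell_0$ on $|\zeta|=2\delta$, and thus on $\mathbb D_\lambda$.

*Step 3: the scalar equation.* By (4) and the first two relations in (9), the functions $M+US$, $F_0+USV$ and $\zeta U\ell$ are tame, and the last equals $u$ at $\lambda$. Multiplying (6) by $w^{\rm T}$ on the left and $g/\kappa'$ on the right gives

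$$
\zeta f-1+\theta\big(w^{\rm T}(L+SV)+\zeta f\,r^{\rm T}V\big)F_\theta^\sim\big((M+US)g/\kappa'+f\,\zeta U\ell\big)=w^{\rm T}Zg/\kappa' .
$$

This has the form $\theta\alpha_2\zeta f^2+(\zeta+\theta\alpha_1)f=\alpha_0$ with tame coefficients, where

$$
\alpha_0=1+O(\theta),\qquad\alpha_1(\lambda)=w^{\rm T}(h+Sg)=\nu'-\kappa',\qquad\alpha_2(\lambda)=r^{\rm T}g=\kappa' .
$$

Rename $f/\alpha_0$ as $f$ and $\alpha_0r$ as $r$, and put $\tilde\kappa=\alpha_0\alpha_2$, $\tilde\nu=\alpha_1+\tilde\kappa$. This proves (8) and (9). Formula (10) holds with $\Omega=\zeta U\ell r^{\rm T}V$, and $\Omega(\lambda)\to uv^{\rm T}V(\lambda)$, which is nonzero because $\kappa\ne0$.

By the Cauchy estimates, $\tilde\kappa$, $\tilde\nu$ and one entry of $\Omega$ are bounded away from zero once $\delta$ is decreased. The identities extend to the new annulus by Lemma 2 and analytic continuation. ∎

From now on $\delta$ is fixed. If $h$ is analytic on $\mathbb A_\lambda$, then $C\max_{\mathbb A_\lambda}|h|$ bounds $[h]_\lambda$ on $|\zeta|\ge\delta$ and in $\mathcal H_2\cap\mathcal H_\infty$. It also bounds $h-[h]_\lambda$ on $|\zeta|\le\delta$.

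## VI. Marchenko–Pastur continued fraction

Put $\sigma=\tilde\kappa\tilde\nu$. Define analytic functions $P_k,R_k$ on $\mathbb D_\lambda$ as the solutions of

$$
y_{k+1}=\big(\zeta+\theta(\tilde\kappa+\tilde\nu)\big)y_k-\theta^2\sigma y_{k-1} \tag{13}
$$

with $P_0=1$, $P_1=\zeta+\theta\tilde\nu$ and $R_0=0$, $R_1=1$. Induction gives

$$
P_{k-1}R_k-P_kR_{k-1}=(\theta^2\sigma)^{k-1},\qquad P_k(\lambda)=(\theta\tilde\nu(\lambda))^k\neq0. \tag{14}
$$

**Lemma 4.** *There is $\varrho>0$ such that, for small $\theta$, the function $f$ extends analytically to $\varrho\theta\le|\zeta|\le2\delta$. In this region, for all $k\ge0$,*

$$
P_kf-R_k=(\theta^2\sigma t)^kf,\qquad 2^{-k}\le|P_k/\zeta^k|\le2^k, \tag{15}
$$

*where $t$ is analytic and both $\zeta t$ and $\zeta f$ are $1+O(\theta/|\zeta|)$. The function $P_k$ has exactly $k$ zeros in $\mathbb D_\lambda$.*

*Proof.* For large $|\zeta|/\theta$, the implicit function theorem gives a solution of

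$$
\zeta t=(1-\theta\tilde\kappa t)(1-\theta\tilde\nu t)
$$

with $\zeta t=1+O(\theta/|\zeta|)$. Substitution shows that $t/(1-\theta\tilde\kappa t)$ is the root $f$ specified in (8). It follows that $1/f=\zeta+\theta\tilde\nu-\theta^2\sigma t$, which is the identity in (15) for $k=1$. The case $k=0$ is trivial. The sequence $(\theta^2\sigma t)^k$ satisfies (13), so the identity holds for all $k$.

If $\varrho$ is large, induction in (13) gives $|P_{k+1}/(\zeta P_k)-1|\le1/2$. This proves the bounds, and the argument principle gives the number of zeros. ∎

Let $\hat f(z),\hat P_k(z),\hat R_k(z)$ be the functions obtained by replacing $\theta,\zeta,\tilde\kappa,\tilde\nu$ with $1,z,\kappa,\nu$. Thus

$$
\kappa z\hat f^2+(z+\nu-\kappa)\hat f=1,\qquad \hat f(z)\sim1/z\quad(z\to\infty), \tag{16}
$$

$$
\hat P_0=1,\qquad \hat P_1=z+\nu,\qquad \hat P_{k+1}=(z+\kappa+\nu)\hat P_k-\kappa\nu\hat P_{k-1}. \tag{17}
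$$

For fixed $k$ and bounded $z$, at the point $s=\lambda+\theta z$, relations (9) give

$$
\theta^{-k}P_k=\hat P_k+O(\theta),\qquad\theta^{1-k}R_k=\hat R_k+O(\theta),\qquad\theta f=\hat f+O(\theta), \tag{18}
$$

where the last relation requires $|z|\ge\varrho$. Together with (10), this proves the following result.

**Theorem 1.** *For a regular nondegenerate plant and small $\theta>0$, the optimal system $F_\theta$ continues analytically outside the discs $|s-\lambda|<\varrho\theta$, $\lambda\in\Lambda$. Locally uniformly in $|z|\ge\varrho$,*

$$
\lim_{\theta\to0+}\theta F_\theta(\lambda+\theta z)=\hat f(z)\operatorname{Res}_\lambda F_0 .
$$

If $\nu/\kappa>0$, then $\hat f(z)=\int(z+\kappa x)^{-1}\mu(\mathrm dx)$, where $\mu$ is the Marchenko–Pastur (free Poisson) law with rate $\nu/\kappa$ [10]. In that case (17) is, up to scaling, the known recurrence for its orthogonal polynomials [12]. In general $\kappa$ and $\nu$ are complex, and no positivity is used below.

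## VII. Controllers generated by the convergents

For $k\ge1$, let $\mathcal T_k$ be the finite-dimensional space of real rational functions of the form

$$
T=\sum_{\lambda\in\Lambda}\Big[\frac{\phi_0\,\ell_0r_0^{\rm T}}{\zeta^{2k-1}}+\frac{\phi_1r_0^{\rm T}}{\zeta^{k}}+\frac{\ell_0\phi_2^{\rm T}}{\zeta^{k-1}}\Big]_\lambda. \tag{19}
$$

Here the scalar $\phi_0$ and the vectors $\phi_1,\phi_2$ are analytic at $\lambda$ and may be taken to be polynomials. Put

$$
E_k=\sum_{\lambda\in\Lambda}(\kappa\nu)^k\Big[\frac{\ell_0r_0^{\rm T}}{\zeta^{2k}}\Big]_\lambda,\qquad \gamma_k=\min_{T\in\mathcal T_k}\|E_k-T\|_2^2 . \tag{20}
$$

This is a linear least squares problem that involves only LQG data. We have $\gamma_k>0$, because $E_k$ has poles of order $2k$ and no element of $\mathcal T_k$ does.

**Lemma 5.** *(a) For small $\theta$ and all $k\ge1$, there is a stabilizing controller of order at most $(2k-1)n$ whose parameter $G^{(k)}$ satisfies*

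$$
\|G^{(k)}-G_\theta\|_2+\|G^{(k)}-G_\theta\|_\infty\le(C\theta)^{2k}.
$$

*On $\mathbb D_\lambda$ it has the form*

$$
G^{(k)}=\Sigma+\zeta\frac{R_k}{P_k}\,\ell\,(r+e_\lambda)^{\rm T}, \tag{21}
$$

*with $\Sigma$ analytic and $e_\lambda$ a constant vector of norm at most $(C\theta)^{2k}$.*

*(b) Fix $k$. Every sequence $\theta\to0$ has a subsequence along which $\theta^{-2k}(G_\theta-G^{(k)})\to E_k+T_*$ for some $T_*\in\mathcal T_k$. For every $T\in\mathcal T_k$ and small $\theta$, there is a stabilizing controller of order at most $(2k-1)n$ with parameter $G^{(k)}+\theta^{2k}(T+o(1))$. The limits hold in $\mathcal H_2\cap\mathcal H_\infty$.*

*Proof.* One construction serves for both parts. In (a), take all $\phi_j=0$. In (b), take them from (19). Replacing $\phi_1$ by $\phi_1-\ell_0w^{\rm T}\phi_1$ and adjusting $\phi_0$, we may assume $w^{\rm T}\phi_1=0$. Put

$$
P=P_k-\theta^2\sigma^{1-k}\phi_0P_{k-1},\qquad R=R_k-\theta^2\sigma^{1-k}\phi_0R_{k-1},\qquad\iota=(\theta^2\sigma)^{1-k}P_{k-1}.
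$$

By (14), $R/P-R_k/P_k=\theta^{2k}\phi_0/(PP_k)$, and $\iota R\equiv1$ modulo $P$. For small $\theta$, the function $P$ has exactly $k$ zeros in $\mathbb D_\lambda$, all with $|\zeta|<\delta/2$. Also $P(\lambda)=P_k(\lambda)(1+O(\theta))\ne0$.

For a constant vector $e_\lambda$ to be chosen, let $\tilde r=r+e_\lambda$ and

$$
\mathcal N=\zeta R\,\ell\tilde r^{\rm T}+\theta^{2k}\big(\phi_1\tilde r^{\rm T}+\zeta\ell\phi_2^{\rm T}\big)+\theta^{4k}\iota\,\phi_1\phi_2^{\rm T},\qquad G=\sum_{\lambda}[\mathcal N/P]_\lambda .
$$

Modulo $P$, the numerator is a column times a row:

$$
\mathcal N\equiv\iota\,(\zeta R\ell+\theta^{2k}\phi_1)(R\tilde r+\theta^{2k}\phi_2)^{\rm T}.
$$

So the Hankel matrix of $[\mathcal N/P]_\lambda$ factors through the $k$-dimensional algebra of analytic functions modulo $P$. Hence $G$ has McMillan degree at most $2nk$. It is stable and has no poles in $\Lambda$.

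It remains to enforce (5). Put $\Delta_\lambda=\mathcal N/P-\ell e_\lambda^{\rm T}-\zeta f\ell r^{\rm T}$. By (8), $G=G_\theta+\sum_\mu[\Delta_\mu]_\mu$. Thus, on $\mathbb D_\lambda$,

$$
G=S+\mathcal N/P-\ell e_\lambda^{\rm T}+K_\lambda,\qquad K_\lambda=\sum_{\mu\in\Lambda}[\Delta_\mu]_\mu-\Delta_\lambda,
$$

where $K_\lambda$ is analytic. Since $w^{\rm T}\mathcal N(\lambda)=0$, relations (9) turn (5) into

$$
e_\lambda^{\rm T}=w^{\rm T}K_\lambda(\lambda),\qquad\lambda\in\Lambda. \tag{22}
$$

The function $\Delta_\lambda$ is affine in $e_\lambda$. On $\mathbb A_\lambda$, its value at $e_\lambda=0$ is bounded by $(C\theta)^{2k}$ in view of (15). The coefficient of $e_\lambda^{\rm T}$ is $(\zeta R/P-1)\ell+\theta^{2k}\phi_1/P=O(\theta)$. In case (a), both estimates are uniform in $k$.

Therefore (22) is a linear system with matrix $I+O(\theta)$. Its solution satisfies $|e_\lambda|\le(C\theta)^{2k}$, and by uniqueness it respects conjugation, so $G$ is real. Lemma 1 gives a controller of order at most $2nk-n$. This proves (a).

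For fixed $k$, the terms of $\Delta_\lambda$ that contain $e_\lambda$ or $\iota$ are $O(\theta^{2k+1})$. Hence, on $\mathbb A_\lambda$,

$$
\theta^{-2k}\Delta_\lambda=-\frac{\sigma^k\ell_0r_0^{\rm T}}{\zeta^{2k}}+\frac{\phi_0\ell_0r_0^{\rm T}}{\zeta^{2k-1}}+\frac{\phi_1r_0^{\rm T}}{\zeta^k}+\frac{\ell_0\phi_2^{\rm T}}{\zeta^{k-1}}+o(1).
$$

By Montel's theorem, $\sigma$ converges along a subsequence to an analytic function with value $\kappa\nu$ at $\lambda$. Both assertions of (b) follow. ∎

## VIII. Excess cost as a function of the controller order

The lower bound has to hold for arbitrary controllers, whose poles may lie anywhere in the left half-plane. The next lemma isolates one cluster. We abbreviate $\frac1{2\pi i}\oint_{|\zeta|=\delta}h\,\mathrm ds$ by $\langle h\rangle$.

**Lemma 6.** *Let $\theta$ be small. Consider a stabilizing controller for which $\mathcal A$ has order at most $d$, and put $\epsilon=\|F-F_\theta\|_2$. Let $\beta$ be the monic polynomial whose zeros are the eigenvalues of $\mathcal A$ in $\mathbb D_\lambda$, with multiplicities. Then, for every integer $q\ge1$ and every $\psi$ analytic on $|\zeta|\le\delta$,*

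$$
|\langle f\beta\psi\rangle|\le C^{d+q}(\epsilon+\theta^q)\max_{|\zeta|\le\delta}|\psi| . \tag{23}
$$

*In particular, with $j=\deg\beta$,*

$$
\theta^{2j}\le C^{d+q}(\epsilon+\theta^q). \tag{24}
$$

*The constants depend only on the plant.*

*Proof.* Assume $\max|\psi|=1$. The function $\Theta(s)=\det(sI-\mathcal A)/\det(-sI-\mathcal A)$ is analytic and bounded by 1 in the closed left half-plane. On $|\zeta|\le\delta$ we have $|\beta/\Theta|\le C^d$. Indeed, an eigenvalue $p\in\mathbb D_\lambda$ contributes the factor $|s+p|\le C$, and any other contributes $|s+p|/|s-p|\le1+2|s|/\delta$.

Let the subscript $*$ select the entry of $\Omega$ that has a tame reciprocal at $\lambda$. Define

$$
\varphi(s)=\varpi(s)\,(s-1)^{-2nq}\prod_{\mu\in\Lambda\setminus\{\lambda\}}(s-\mu)^q ,
$$

where $\varpi$ is the polynomial of degree less than $q$ for which $\Omega_*\Theta\varphi-\beta\psi$ vanishes to order $q$ at $\lambda$, obtained as the Taylor polynomial of

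$$
\frac{\beta\psi\,(s-1)^{2nq}}{\Omega_*\Theta\prod_{\mu\neq\lambda}(s-\mu)^q}.
$$

The Cauchy estimates give $|\varphi(s)|\le C^{d+q}/|s-1|$ in the closed left half-plane.

The product $F\Theta\varphi$ is analytic there and is $O(s^{-2})$. By (10) and Lemma 4,

$$
\frac1{2\pi i}\int_{-i\infty}^{i\infty}(F_\theta-F)_*\Theta\varphi\,\mathrm ds=\sum_{\mu\in\Lambda}\frac1{2\pi i}\oint_{|s-\mu|=\varrho\theta}f_\mu\,(\Omega_\mu)_*\Theta\varphi\,\mathrm ds .
$$

The left side is at most $C^{d+q}\epsilon$ in modulus. On the right, each circle has length $O(\theta)$ and $f_\mu=O(1/\theta)$ on it. For $\mu\ne\lambda$, the function $\varphi$ vanishes to order $q$ at $\mu$, so the Schwarz lemma bounds that term by $C^{d+q}\theta^q$. For the same reason, the term at $\lambda$ differs from $\langle f\beta\psi\rangle$ by at most $C^{d+q}\theta^q$. This proves (23).

Next, split $j\ln(\zeta t)+\ln(\zeta f)=\chi_++\chi_-$ on $\mathbb A_\lambda$, where $\chi_-$ contains the negative powers of $\zeta$. Then $|\chi_+|\le C(j+1)$ on $|\zeta|\le\delta$. Take $\psi=P_j\sigma^{-j}e^{-\chi_+}$, which is bounded by $C^{j+1}$. By (15),

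$$
\langle f\beta\psi\rangle=\theta^{2j}\langle\beta\,\zeta^{-j-1}e^{\chi_-}\rangle=\theta^{2j}.
$$

The last step evaluates the integral at infinity and uses only that $\beta$ is monic of degree $j$. Since $j\le d$, (24) follows. ∎

**Theorem 2.** *For a regular nondegenerate plant of order $n$, there are $C,\theta_0>0$ such that, for all $0<\theta\le\theta_0$ and all $N\ge n$,*

$$
(\theta/C)^{4k}\le J_N(\theta)-J_\infty(\theta)\le(C\theta)^{4k},\qquad k=\Big\lfloor\frac{N+n}{2n}\Big\rfloor .
$$

*Proof.* Since $(2k-1)n\le N$, the upper bound follows from Lemma 5(a) and (7).

Take any stabilizing controller of order at most $N$. The matrix $\mathcal A$ has fewer than $2n(k+1)$ eigenvalues, so one of the $2n$ discs contains at most $k$ of them. Apply (24) in this disc with $d=4nk$ and $q=3k$. This gives $\theta^{2k}\le C^k(\epsilon+\theta^{3k})$. If $C\theta\le1/2$, then $\epsilon\ge\frac12C^{-k}\theta^{2k}$. Since $\epsilon=\|G-G_\theta\|_2$, the lower bound follows from (7). ∎

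## IX. Closed-loop poles and leading coefficient

**Theorem 3.** *Let the plant be regular and nondegenerate. Fix $k\ge1$, put $N=(2k-1)n$, and let $\theta\to0+$.*

*(a) Consider any family of stabilizing controllers of order at most $N$ with cost $J_\infty(\theta)+O(\theta^{4k})$. For small $\theta$ their order is exactly $N$. The eigenvalues of $\mathcal A$ are $\lambda+\theta z+o(\theta)$, where $\lambda$ runs over $\Lambda$ and $z$ over the $k$ zeros of the polynomial $\hat P_k$ in (17) at $\lambda$.*

*(b) With $\gamma_k>0$ from (20),*

$$
J_N(\theta)-J_\infty(\theta)=(\gamma_k+o(1))\,\theta^{4k}.
$$

*Proof.* (a) By (7), $\epsilon=O(\theta^{2k})$. Inequality (24) with $q=2k$ shows that every disc contains at least $k$ eigenvalues. There are at most $2nk$ in total, so every disc contains exactly $k$.

The polynomial $\hat\beta(z)=\theta^{-k}\beta(\lambda+\theta z)$ is monic of degree $k$. Taking $\psi=\zeta^{p}$ in (23) and using (18), we obtain

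$$
\oint_{|z|=\varrho}\big(\hat f+O(\theta)\big)\hat\beta\,z^p\,\mathrm dz=O(\theta^{k-p})=O(\theta),\qquad 0\le p<k. \tag{25}
$$

The identity in (15), with constant coefficients, shows that $\frac1{2\pi i}\oint\hat f\hat P_jz^p\,\mathrm dz$ is $0$ for $p<j$ and $(\kappa\nu)^j$ for $p=j$. Hence the $k\times k$ Hankel matrix of moments of $\hat f$ is nonsingular, and $\hat P_k$ solves (25) with the error terms removed. Viewing (25) as a linear system for the lower coefficients of $\hat\beta$ gives $\hat\beta=\hat P_k+O(\theta)$. This proves (a).

(b) It suffices to show that every sequence $\theta\to0$ has a subsequence on which the formula holds. Choose the subsequence and $T_*$ as in Lemma 5(b). That lemma and (7) bound the upper limit of $\theta^{-4k}(J_N-J_\infty)$ by $\|E_k+T_*-T\|_2^2$ for every $T\in\mathcal T_k$. The upper limit is thus at most $\gamma_k$.

For the reverse inequality, take controllers of order at most $N$ whose cost is within $\theta^{4k+1}$ of $J_N$, and let $G$ be their parameters. Part (a) applies to them. The functions $D=\theta^{-2k}(G-G^{(k)})$ are bounded in $\mathcal H_2$. By (2) and (21), they have a scalar monic denominator that tends to $\prod_\lambda(s-\lambda)^{2k}$. Their numerators are therefore bounded, and along a further subsequence $D$ converges coefficientwise to a rational function $D_0$. By (7), it is enough to prove that $D_0\in\mathcal T_k$, since then

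$$
\theta^{-4k}\|G_\theta-G\|_2^2\to\|E_k+T_*-D_0\|_2^2\ge\gamma_k .
$$

Fix $\lambda$. Let $\Gamma_1^{-1}$ have first column $\ell$, followed by a fixed basis of $\ker w^{\rm T}$. Then the first row of $\Gamma_1$ is $w^{\rm T}$. Let $\Gamma_2^{-1}$ have first row $(r+e_\lambda)^{\rm T}$, followed by a fixed basis of the rows that annihilate $g_0$. The matrices $\Gamma_1,\Gamma_2$ and their inverses are tame and converge as $\theta\to0$. With $\Sigma$ from (21), write

$$
\Gamma_1(G-\Sigma)\Gamma_2=(y_{ij})/\beta, \tag{26}
$$

where the $y_{ij}$ are analytic.

Since $\hat P_k(0)=\nu^k\ne0$, part (a) shows that $\lambda$ is not an eigenvalue of $\mathcal A$. By Lemma 1, $G$ satisfies (5). So does $G^{(k)}$, which equals $\Sigma$ at $\lambda$. Hence $y_{1j}(\lambda)=0$ for all $j$. Also $G-G^{(k)}=O(\theta^{2k})$ on $|\zeta|=\delta$. The maximum principle and the Schwarz lemma now give, for $|\zeta|\le\delta$ and $i,j\ge2$,

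$$
y_{11}P_k-\zeta R_k\beta=O(\theta^{2k}|\zeta|),\qquad y_{i1}=O(\theta^{2k}),\qquad y_{1j}=O(\theta^{2k}|\zeta|). \tag{27}
$$

Both $\beta$ and $P_k$ tend to $\zeta^k$. So the entries $(1,1)$, $(i,1)$, $(1,j)$ of $\lim\Gamma_1D\Gamma_2$ have poles of order at most $2k-1$, $k$, $k-1$, respectively. These are the three terms in (19). It remains to show that the entries with $i,j\ge2$ have no pole.

By (2), the matrix (26) has the form $\mathsf D+\mathsf C(sI-\mathsf A)^{-1}\mathsf B$, with $\mathsf B,\mathsf C,\mathsf D$ analytic and $\det(sI-\mathsf A)=\beta$. By the Schur complement formula, each of its minors becomes analytic after multiplication by $\beta$. Thus

$$
(y_{11}y_{ij}-y_{i1}y_{1j})/\beta\quad\text{is analytic}. \tag{28}
$$

By (14), the polynomials $\hat P_k$ and $z\hat R_k$ are coprime. Surround the zeros of $\hat P_k$ by small disjoint closed discs free of zeros of $z\hat R_k$, and let $\mathcal C$ be the union of their boundaries. On $\mathcal C$, relations (18) and (27) and part (a) give $\theta^{-k}y_{11}(\lambda+\theta z)=z\hat R_k(z)+O(\theta)$. The same then holds inside $\mathcal C$, so $y_{11}$ has no zeros there. By (27) and (28), for each $p\ge0$,

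$$
\Big\langle\frac{\zeta^py_{ij}}{\beta}\Big\rangle=\frac1{2\pi i}\oint_{\lambda+\theta\mathcal C}\frac{\zeta^p\,y_{i1}y_{1j}}{y_{11}\beta}\,\mathrm ds=O(\theta^{2k+2}).
$$

After division by $\theta^{2k}$, these Laurent coefficients tend to zero. Therefore $D_0\in\mathcal T_k$. ∎

The case $k=1$ is the problem posed in [1]. Its optimal closed-loop poles are $\lambda-\theta\nu+O(\theta^2)$. Every controller of order $n$, including any produced by the homotopy, loses at least $(\gamma_1+o(1))\theta^4$.

If $m_2=p_2=1$, the minimum in (20) can be written out. The space $\mathcal T_k$ then consists of all real strictly proper functions with denominator $\prod_\lambda(s-\lambda)^{2k-1}$. Put $\Xi(s)=\prod_\lambda\frac{s-\lambda}{s+\lambda}$. Multiplication by $\Xi^{2k-1}$ is an isometry on the imaginary axis. It maps $\mathcal T_k$ onto a space of antistable functions that contains the antistable part of $\Xi^{2k-1}E_k$. Only the stable part remains, so

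$$
\gamma_k=\Big\|\sum_{\lambda\in\Lambda}\frac{(\kappa\nu)^k\,(\ell_0r_0)(\lambda)\,\Xi'(\lambda)^{2k-1}}{s-\lambda}\Big\|_2^2 .
$$

For example, take distinct positive numbers $X,Y$ and the integrator

$$
\mathrm dx=u\,\mathrm dt+Y\mathrm dw_1,\qquad z=(Xx,\ u)^{\rm T},\qquad\mathrm dy=x\,\mathrm dt+\mathrm dw_2 .
$$

Its Riccati solutions are $X$ and $Y$, and $\Lambda=\{-X,-Y\}$. At $\lambda=-X$, formulas (3) give

$$
\kappa=\frac{XY^3}{Y-X},\qquad\nu=\frac{XY^2(X+Y)}{2(Y-X)},\qquad \ell_0r_0=Y.
$$

At $\lambda=-Y$ the roles of $X$ and $Y$ are exchanged. The two clusters have Marchenko–Pastur rates $(X+Y)/(2Y)$ and $(X+Y)/(2X)$. The least loss with $2k-1$ controller states is $(\gamma_k+o(1))\theta^{4k}$, where

$$
\gamma_k=\frac{4X^2Y^2(X+Y)^2}{(Y-X)^2\,\big(8(X+Y)\big)^{2k}}\left(\frac{Y^{10k}}{2X}+\frac{X^{10k}}{2Y}-\frac{2(XY)^{5k}}{X+Y}\right).
$$

## Appendix. Genericity of nondegenerate plants

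**Lemma 7.** *Let $p_1>m_2$ and $m_1>p_2$, and fix $D_{12},D_{21}$. The nondegenerate plants form an open subset of full Lebesgue measure in the set of regular plants $(A,B_1,B_2,C_1,C_2)$.*

*Proof.* After orthogonal changes of the output and the disturbance, we may assume $D_{12}^{\rm T}=[\,0\ \ I\,]$ and $D_{21}=[\,0\ \ I\,]$.

We first show that the regular plants form a connected open set. The stabilizable and detectable plants do, since the path $A-tI$, $t\ge0$, preserves both properties and enters the convex set $A+A^{\rm T}\prec0$. An imaginary invariant zero of $(A,B_2,C_1,D_{12})$ requires an imaginary eigenvalue of $A-B_2D_{12}^{\rm T}C_1$. It also requires the first row of $C_1$, which does not enter that matrix, to annihilate a corresponding eigenvector. Such plants, and their duals, form a closed semialgebraic set of codimension at least two. Removing it preserves connectedness.

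The matrices $X,Y$ are real analytic on the set of regular plants. Let $\chi_c,\chi_f$ be the characteristic polynomials of $A_c,A_f$, and let $\chi=\chi_c\chi_f$. By (3), both $\chi\chi^\sim\operatorname{Tr}(LL^\sim)$ and $\chi\chi^\sim\operatorname{Tr}(M^\sim M)$ are polynomials in $s$. Nondegeneracy means that five analytic functions of the plant are nonzero: the discriminant of $\chi$, and the resultants of these two polynomials with $\chi_c$ and with $\chi_f$. We must show that none vanishes identically. By duality, it suffices to find, in all admissible dimensions, one plant with $2n$ distinct LQG poles and $\kappa\nu\ne0$ on $\Lambda_c$.

Let $\mathbf 1$ be the vector of $n$ ones, and let $\mathbf e$ denote a first coordinate vector of the appropriate size. Take

$$
A=-\operatorname{diag}(1,\dots,n),\quad B_1=\mathbf 1\mathbf e^{\rm T},\quad C_1=\mathbf e\mathbf 1^{\rm T},\quad B_2=\alpha\mathbf 1\mathbf e^{\rm T},\quad C_2=\tau\mathbf e\mathbf 1^{\rm T}.
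$$

This plant is regular for all real $\alpha,\tau$. Let $X_0$ be the matrix with entries $1/(j+l)$, $1\le j,l\le n$. Then $X=X_0$ at $\alpha=0$, and $Y=X_0$ at $\tau=0$. The eigenvalues of $A_f=A-\tau^2Y\mathbf 1\mathbf 1^{\rm T}$ are $-j-\tau^2(X_0\mathbf 1)_j+O(\tau^4)$. For small $\tau\neq0$ and $\alpha=0$, the $2n$ poles are therefore distinct.

At $\alpha=0$ we have $F_0=\phi(s)\mathbf e\mathbf e^{\rm T}$, where $\phi(s)=\sum_l(s+l)^{-1}$. At $\lambda=-j$, formula (4) then gives $\kappa=\phi(j)>0$. By (3),

$$
\lim_{\alpha\to0}\frac{\nu}{\alpha^2}=\phi(j)\,\mathbf 1^{\rm T}\big((jI-A)^{-1}X_0+X_0(-jI-A_f)^{-1}\big)\mathbf 1 .
$$

The right side is asymptotic to $\phi(j)\tau^{-2}$ as $\tau\to0$. Choosing first $\tau$ and then $\alpha$ small and nonzero gives the required plant. ∎
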